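# ONE BIT DEFEATS UNIVERSAL PRIVACY: A STRONGER PHASE TRANSITION AND ITS EXACT PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that, strictly between zero and full task information, no representation is safest for all attributes and all attackers at once. It leaves open whether a safest representation returns when leakage is measured by mutual information alone, or when attributes are deterministic. We prove that it does not, even under both restrictions together. Suppose the input takes at least three values. Then every release at an intermediate utility level has a competitor at that level which shrinks the leakage of one deterministic bit, by the same factor for every attacker. On finite data this bit is the indicator of a single input, and we bound the gap at a rate that is optimal for deterministic labels. For mutual information, the impossibility extends to every task. We also find the exact threshold below which the price of universality is total. For continuous inputs, we determine exactly how much utility a given leakage tolerance buys.

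## 1 INTRODUCTION

A release is designed before its adversary is known. One would therefore like a representation $Z$ of an input $X$ that leaks no more, on any attribute, than any other representation equally useful for a decision $Y$. Write $I=I(X;Y)$ and require $I(Z;Y)\ge\tau$. Anonymous (2027), cited below as [UP], proves for finite inputs that such a release exists only when $\tau\in\{0,I\}$.

That proof passes through Blackwell's theorem, so it uses all randomised attributes and leaves the choice of leakage measure to the adversary. An audit usually asks for less. It fixes one measure and applies it to properties of the record.

> *Does a safest release exist below sufficiency if only yes/no properties of the input are protected, and only mutual information is counted?*

Each of these two relaxations is posed as an open question in [UP, Section 6]. We show that the impossibility survives them jointly.

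**Contributions.**

1. **A phase transition on one bit** (Theorem 1). For any input with at least three values, finite or not, every release at a level $0<\tau<I$ is beaten on a deterministic bit. One bit and one competitor serve all strictly convex leakage measures. On finite inputs the gap is at least $c\,\tau(I-\tau)$. Two-valued inputs are settled for mutual information by a separate argument.
2. **The exact threshold** (Theorem 2). The price of universality is total below $I-\Delta$ and not above it, where $\Delta$ is the least information lost by merging two inputs.
3. **The exact value of tolerance** (Theorem 3). For continuous inputs, the best approximately safe release is a random list of classes. We give its utility exactly, and obtain the lower bound left open in [UP, Remark 1].
4. **Other orders and utilities** (Propositions 1, 2). The two witnesses of [UP] also work in the less-noisy order. The impossibility also holds when utility is accuracy, or the value of any decision problem.

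Explicit constants appear in Appendix A and all proofs in Appendix B.

## 2 RELATED WORK

**Protecting a named attribute.** Calmon et al. (2015) and Rassouli & Gündüz (2021) characterise when a useful release can be independent of a given secret. Strack & Yang (2024) describe all such releases. Xu & Zhao (2025) build the Blackwell frontier under a privacy constraint by appending a conditionally private signal to a first signal. We use the same step, through a special case of the functional representation lemma (El Gamal & Kim, 2011), and follow it with standard time-sharing. In these works the secret is given. Our task is to find, for an arbitrary release, a secret on which the step yields a strict gain.

**Protecting against every adversary.** The closest work is [UP], whose model we adopt. Our Theorem 2(a) adapts the tilting argument of its Theorem 4. Stadler et al. (2024) show that, when labels are uncertain, a useful representation must leak something besides the label. They do not compare releases with each other.

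**Comparing channels.** Among binary-input symmetric channels of equal capacity, Liu et al. (2013) find the best common garbling, and Geng et al. (2013) find the extremes of the more-capable order. Hirche & Shaya (2025) find less-noisy extremes at a fixed contraction coefficient, and give examples where extremality fails without symmetry. Lavi (2026) bounds the information through a channel of given rank by the entropy of a partition. For $Y=X$, this gives the full-rank property that our Theorem 2(b) quantifies. The list releases of Theorem 3 are the coarsenings at random of Heitjan & Rubin (1991). Their role resembles that of staircase mechanisms in local privacy (Kairouz et al., 2016).

## 3 PRELIMINARIES

**Inputs, decisions, releases.** All variables are standard Borel, logarithms are natural, and $0<I<\infty$. The input has $n$ values, with $n=\infty$ if $P_X$ is not finitely supported. Releases and attributes are drawn from $X$ with independent randomness. The set $\mathcal Z_\tau$ contains the releases with utility $I(Z;Y)\ge\tau$.

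**The quotient.** The quotient $\pi$ identifies inputs with the same law $P(Y\mid X=x)$. It has $m$ classes. Labels are *deterministic* if $Y$ is a function of $X$. For finite $m$, the release $E_p$ shows $\pi$ with probability $p$ and a blank otherwise, and $E=E_{\tau/I}$. The release $N$ replaces $\pi$ by a uniform class with the probability that makes its utility $\tau$.

**Attributes and attackers.** For a binary attribute $S$ and a convex $\Phi:[0,1]\to\mathbb R$, put
$$\mathcal L_\Phi(S;Z)=\mathbb E\,\Phi\big(P(S=1\mid Z)\big)-\Phi\big(P(S=1)\big).$$
Examples are mutual information, $\chi^2$-information, and the drop in Bayes risk under any bounded loss.

**Definition 1 (Beating a release).** $Z$ *beats* $Z^\star$ on $S$ if $S$ is not independent of $Z^\star$ and there is a $\theta<1$ with
$$\mathcal L_\Phi(S;Z)=\theta\,\mathcal L_\Phi(S;Z^\star)\quad\text{for every convex }\Phi .$$
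In particular, $Z$ leaks strictly less under every strictly convex $\Phi$.

**Safety and its price.** The deficiency of $Z$ with respect to $Z^\star$ is
$$\delta(Z\to Z^\star)=\inf_K\int \mathrm{TV}\big(K\circ P_{Z|x},P_{Z^\star|x}\big)\,P_X(dx),$$
where $K$ ranges over Markov kernels. As in [UP], $Z^\star$ is *$\varepsilon$-safe at level $\tau$* if $\delta(Z\to Z^\star)\le\varepsilon$ for all $Z\in\mathcal Z_\tau$. The supremum of the utilities of such releases is $U^\star_\varepsilon(\tau)$. The supremum over releases that are exact garblings of every $Z\in\mathcal Z_\tau$ is $U^\star(\tau)$.

## 4 CONTRIBUTIONS: UNIVERSAL PRIVACY UNDER WEAKER DEMANDS

The two endpoints are classical. At $\tau=0$ a constant release is optimal. At $\tau=I$ the quotient is optimal, because every sufficient release determines it. Our results concern the levels in between.

### 4.1 A PHASE TRANSITION ON ONE BIT

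**Theorem 1 (One bit suffices).** *Let $0<\tau<I$ and $Z^\star\in\mathcal Z_\tau$.*

*(a) If $3\le n\le\infty$, some $Z\in\mathcal Z_\tau$ beats $Z^\star$ on a deterministic attribute $S=\mathbf 1[X\in A]$. For finite $n$, the set $A$ can be a single input.*

*(b) If $3\le n<\infty$, that input and $Z$ can be chosen so that*
$$I(S;Z^\star)-I(S;Z)\ \ge\ c\,\tau(I-\tau),$$
*where $c>0$ depends only on $P_{XY}$. For deterministic labels this rate is optimal: $I(S;E)-I(S;Z)\le\tau(I-\tau)/I$ for every attribute $S$ and every $Z\in\mathcal Z_\tau$.*

*(c) If $n=2$, there are a binary randomised attribute $S$ and a $Z\in\mathcal Z_\tau$ with $I(S;Z)<I(S;Z^\star)$.*

*Consequently, for every task, a release minimising $I(S;Z)$ over $\mathcal Z_\tau$ for all binary $S$ at once exists if and only if $\tau\in\{0,I\}$.*

The competitor in (a) is built from $Z^\star$. Alongside $Z^\star$, publish the input itself, except that one input $x$ is replaced by a decoy drawn from the posterior of the others. This adds nothing about whether $X=x$. For some $x$, it adds utility while $Z^\star$ already leaks that bit. The extra utility then pays for erasing the whole release part of the time.

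The restriction $n\ge3$ in (a) is necessary (Remark 1). For attackers who only guess, the result holds with a randomised bit and can fail with deterministic attributes (Remark 2).

### 4.2 WHERE THE PRICE IS TOTAL

For finite $n$, let $\Delta$ be the least utility lost by merging two distinct inputs and revealing all the others. For $n=\infty$, put $\Delta=0$.

**Theorem 2 (Exact threshold).**

*(a) Let $\tau<I-\Delta$, and let $Z^\star$ be any release that is not independent of $X$. Then some uniformly distributed binary attribute is dependent on $Z^\star$ and independent of some $Z\in\mathcal Z_\tau$. In particular, $U^\star(\tau)=0$.*

*(b) If $I-\Delta<\tau\le I$, then $U^\star(\tau)>0$.*

If two inputs are decision-equivalent, then $\Delta=0$. So the finite-population margin in [UP, Theorem 2(b)] disappears as soon as two records share a class. Applied to the input $\pi$, the theorem also shows that the lower bound on the multiclass threshold in [UP, Theorem 4] is its exact value.

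### 4.3 THE VALUE OF TOLERATED LEAKAGE

A *list release* outputs a set $B$ of classes that contains the true class, with a probability $\nu_B$ that is the same for all classes in $B$. Let $w_{\min}$ be the smallest class mass. Let $e(\tau)$ be the largest Bayes error in guessing $\pi$ from a release in $\mathcal Z_\tau$.

**Theorem 3 (Lists are optimal).** *Let $P_X$ be atomless, $m<\infty$, $0\le\tau<I$ and $\varepsilon\ge0$.*

*(a) $U^\star_\varepsilon(\tau)$ is attained by a list release. It equals the value of the convex program (2), which has $2^m-1$ variables.*

*(b) One has*
$$U^\star_\varepsilon(\tau)\ \ge\ I\min\{1,\varepsilon/e(\tau)\},$$
*with equality if $m=2$. For deterministic labels, equality also holds if $I-\tau\le2w_{\min}\log2$, or if the labels are equiprobable and $I-\tau\le\log 2$. In these two cases $e(\tau)=(I-\tau)/(2\log2)$.*

*(c) For every such task, $U^\star_\varepsilon(\tau)=\Theta\big(\min\{1,\varepsilon/(I-\tau)\}\big)$, with constants depending only on the task.*

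Part (c) removes the $\varepsilon\log(1/\varepsilon)$ term from [UP, Theorem 3] and matches the bound against all encoders. By (b), for a balanced binary label and $\tau=pI$, the least tolerance at which a release of utility $\tau$ is safe at level $\tau$ is exactly $p(1-p)/2$.

### 4.4 ROBUSTNESS: OTHER ORDERS AND OTHER UTILITIES

A channel $R$ is *less noisy* than $R'$ if $D(R'P\|R'Q)\le D(RP\|RQ)$ for all input laws $P,Q$ (Körner & Marton, 1977; Makur & Polyanskiy, 2018). Appendix D of [UP] asks whether its Theorem 1(b), which uses only $E$ and $N$, holds in this order.

**Proposition 1 (Less-noisy order).** *Let $n<\infty$ and $0<\tau<I$. There is no $Z^\star\in\mathcal Z_\tau$ such that both $E$ and $N$ are less noisy than $Z^\star$.*

The less-noisy order ranges over all priors, whereas Theorem 1 uses only the true one. At the true prior these two witnesses are not enough. If $Y=X$ is a fair bit, then $I(S;E)\le I(S;N)$ for every $S$ (Nair, 2010).

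**Proposition 2 (Any decision problem).** *Let $3\le n<\infty$. Measure utility by $u(Z)=\mathbb E\,g(P_{X|Z})-g(P_X)$, where $g$ is continuous and convex. If $0<\tau<u(X)$ and $u(Z^\star)\ge\tau$, then some $Z$ with $u(Z)=\tau$ beats $Z^\star$ on a binary, possibly randomised, attribute.*

This covers the gain in classification accuracy, for which $g$ is piecewise linear.

## 5 DISCUSSION

**Implications for learned representations.** At an intermediate utility, fixing the leakage measure does not spare the designer from naming the attributes. Even the $n$ privacy-funnel problems for the bits $\mathbf 1[X=x]$ have no common solution when $3\le n<\infty$. If a tolerance is acceptable, random abstention is the best release in the cases of Theorem 3(b). Other tasks need other lists (Remark 3).

**Scope.** Attackers know the distribution and have unlimited computation. The question in [UP] about bounded attackers remains open. Theorem 2 does not decide the single level $\tau=I-\Delta$ when $0<\Delta<I$. The constant in Theorem 1(b) comes from compactness and is not explicit.

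## 6 CONCLUSION

The phase transition at sufficiency needs neither a rich class of attributes nor a rich class of attackers. With three or more inputs, deterministic bits and one strictly convex leakage measure already produce it. The cheapest merge of two inputs determines where its price is total, and for continuous inputs list releases give the best approximate remedy.

## A FULL STATEMENTS

**Theorem 2 (full).** For finite $n$, write $w_x=P(X=x)$ and $p_x=P(Y\mid X=x)$. Merging $x$ and $x'$ loses
$$\Delta_{xx'}=\min_Q\big[w_xD(p_x\|Q)+w_{x'}D(p_{x'}\|Q)\big],$$
and $\Delta=\min_{x\ne x'}\Delta_{xx'}$. In part (b), with $\beta=1-(I-\tau)/\Delta$,
$$U^\star(\tau)\ge2\beta^2\max_x\big(w_x\mathrm{TV}(p_x,P_Y)\big)^2 .$$

**Theorem 3 (full).** Let $w_k$ and $p_k$ be the mass and the decision law of class $k$. For a law $q$ on the classes, put $\varphi(q)=D(\sum_kq_kp_k\|P_Y)$. Let $\mathcal M_\tau$ be the set of laws $\mu$ of $q$ with mean $w$ and $\mathbb E_\mu\varphi\ge\tau$. For weights $\nu_B\ge0$ on nonempty sets of classes, define
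$$c_\nu(q)=\max_{0\le\lambda\le1}\Big(\sum_B\nu_B\min\{q(B),\lambda\}-\lambda\Big).\tag{1}$$
Part (a) states that
$$U^\star_\varepsilon(\tau)=\max_{\nu\ge0}\Big\{\sum_B\nu_B\,w(B)\,D(P_{Y|\pi\in B}\|P_Y)\ :\ \sum_{B\ni k}\nu_B=1\ \ \forall k,\quad \sup_{\mu\in\mathcal M_\tau}\mathbb E_\mu c_\nu\le\varepsilon\Big\}.\tag{2}$$
With $\gamma=\min_{i\ne j}\mathrm{TV}(p_i,p_j)$, part (c) states that
$$\min\Big\{1,\frac{\gamma^2\varepsilon}{2(I-\tau)}\Big\}\le\frac{U^\star_\varepsilon(\tau)}I\le\min\Big\{1,\frac{I\varepsilon}{w_{\min}(I-\tau)}\Big\}.$$

## B PROOFS

Put $\psi(t)=(1+t)\log(1+t)-t$ for $t\ge-1$, so that $D(P\|Q)=\int\psi(dP/dQ-1)\,dQ$. We use three standard facts.

- Mutual information is the supremum over finite quantisations of either variable, and is lower semicontinuous in total variation.
- *Splitting:* every finitely supported law of posteriors that averages to the prior is realised by a release (Kamenica & Gentzkow, 2011).
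- Utility and $\mathcal L_\Phi$ are affine under time-sharing with a public independent coin.

**Lemma 1 (Refine, then erase).** *Let $W$ be computed from $(X,Z^\star)$ and fresh randomness. Suppose that $S$ is independent of $W$ given $Z^\star$, that $S$ is not independent of $Z^\star$, and that $(Z^\star,W)$ has utility $u'>\tau>0$. Then a release of utility $\tau$ beats $Z^\star$ on $S$, with $\theta=\tau/u'$. This also holds for the utilities of Proposition 2.*

*Proof.* Show $(Z^\star,W)$ with probability $\theta$ and a blank otherwise. This multiplies the utility and each $\mathcal L_\Phi$ by $\theta$. The posterior of $S$ given $(Z^\star,W)$ equals its posterior given $Z^\star$. □

**Lemma 2 (Decoys).** *Let $V$ be a function of $X$ with $3\le r<\infty$ values, of masses $w_k>0$. Let $Z^\star$ be a release and $S_k=\mathbf 1[V=k]$. There are variables $W_k$, computed from $(V,Z^\star)$ and fresh randomness, with $W_k$ independent of $S_k$ given $Z^\star$, such that*
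$$G_k=I(W_k;Y\mid Z^\star),\quad L_k=I(S_k;Z^\star),\quad J=I(V;Z^\star),\quad\Lambda=I(V;Y\mid Z^\star)$$
*satisfy the following.*

*(i) If $J\Lambda>0$, then $G_kL_k>0$ for some $k$.*

*(ii) $\max_kG_k\ge\Lambda/12$.*

*(iii) For every $k_0$, $\max_{k\ne k_0}L_k\ge2(\min_kw_k)J/r^2$.*

*Proof.* Let $q_j=P(V=j\mid Z^\star)$, $p_j=P(Y\mid V=j,Z^\star)$ and $\bar p=\sum_jq_jp_j$. These are functions of $Z^\star$. If $V\ne k$, set $W_k=V$. If $V=k$, draw $W_k=j\ne k$ with probability $q_j/(1-q_k)$, using a fixed value when $q_k=1$. Given $Z^\star$, the law of $W_k$ is the same in both cases, which is the required independence. Bayes' rule gives
$$G_k=\mathbb E\sum_{j\ne k,\ q_j>0}\frac{q_j}{1-q_k}\,D\big((1-q_k)p_j+q_kp_k\,\big\|\,\bar p\big).\tag{3}$$

(i) Call a pair $\{i,j\}$ *confused* if, with positive probability, $q_iq_j>0$ and $p_i\ne p_j$. By (3), $G_k>0$ whenever some confused pair avoids $k$. Since $\Lambda>0$, a confused pair $\{i,j\}$ exists. If $L_k>0$ for some $k\notin\{i,j\}$, we are done.

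Otherwise $q_k=w_k$ almost surely for all $k\notin\{i,j\}$. Then $q_i+q_j$ is constant, so $J>0$ forces both $L_i>0$ and $L_j>0$. Fix $k\notin\{i,j\}$. On the event that makes $\{i,j\}$ confused, $q_k>0$ and $p_k$ differs from $p_i$ or from $p_j$. Hence $\{i,k\}$ or $\{j,k\}$ is confused, and $G_j>0$ or $G_i>0$.

(ii) Fix $j$ with $q_j>0$. The average over $k\ne j$ of $(1-q_k)p_j+q_kp_k$ is $\bar p+\lambda(p_j-\bar p)$, where $\lambda=(r-2)/(r-1)\ge\frac12$. Drop the factors $1/(1-q_k)\ge1$ in (3) and use convexity:
$$\sum_kG_k\ge(r-1)\,\mathbb E\sum_jq_j\,D\big(\bar p+\lambda(p_j-\bar p)\,\big\|\,\bar p\big).$$
The ratio $\psi(t)/t^2=\int_0^1\frac{1-s}{1+st}\,ds$ decreases in $t$ and lies in $[\frac12,1]$ on $[-1,0]$. Therefore $\psi(\lambda t)\ge\lambda^2\psi(t)/2\ge\psi(t)/8$ for all $t\ge-1$. As $\Lambda=\mathbb E\sum_jq_jD(p_j\|\bar p)$, we get $\sum_kG_k\ge(r-1)\Lambda/8\ge r\Lambda/12$.

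(iii) Let $\sigma_k=\mathbb E(q_k-w_k)^2$. The deviations sum to zero, so $\sigma_{k_0}\le(r-1)\sum_{k\ne k_0}\sigma_k$. Pinsker's inequality gives $\sigma_k\le L_k/2$, and $D\le\chi^2$ gives $J\le\sum_k\sigma_k/w_k$. Combining the three proves the claim. □

**Proof of Theorem 1(a).** Write $u=I(Z^\star;Y)\ge\tau$. Since $u>0$, $Z^\star$ is not independent of $X$. Choose a finite quantisation $V$ of $X$ with at least three values of positive mass, with $I(V;Y)>\tau$, and with $J>0$. For finite $n$, take $V=X$.

If $u>\tau$, choose any $k$ with $L_k>0$. If $u=\tau$, then $\Lambda\ge I(V;Y)-u>0$, and we choose $k$ by Lemma 2(i). In both cases $L_k>0$ and $(Z^\star,W_k)$ has utility $u+G_k>\tau$. Apply Lemma 1. □

**Proof of Theorem 1(b).** Take $V=X$, so the $p_j$ do not depend on $Z^\star$. We first show that some $c_1>0$ satisfies
$$\max_kG_kL_k\ge c_1J\Lambda\quad\text{for all releases }Z^\star.\tag{4}$$

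Each of $G_k,L_k,J,\Lambda$ is the integral of a continuous function of $q$ against the law $\mu$ of the posterior. For $G_k$, continuity at $q_k=1$ holds because the integrand is at most the entropy of $q$. The laws $\mu$ with mean $w$ form a weakly compact set. So it suffices to prove (4), with some positive constant, near each $\mu_0$. There are three cases.

- *$J\Lambda>0$ at $\mu_0$.* Use Lemma 2(i) and continuity.
- *$\Lambda=0$ at $\mu_0$.* Almost every posterior is supported in one decision class. There are at least two classes, so each $q_k$ vanishes with positive probability, and every $L_k$ is positive. Near $\mu_0$, all $L_k$ are bounded away from zero. Lemma 2(ii) and $J\le\log n$ give (4).
- *$J=0$ at $\mu_0$.* Then $\mu_0=\delta_w$, and $G_k=0$ only if all $p_j$ with $j\ne k$ coincide. Since $n\ge3$ and $I>0$, this happens for at most one index $k_0$. Near $\mu_0$, the other $G_k$ are bounded away from zero. Lemma 2(iii) and $\Lambda\le I$ give (4).

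Since $u+G_k\le I$, the competitor of Lemma 1 satisfies
$$I(S_k;Z^\star)-I(S_k;Z)=\Big(1-\frac\tau{u+G_k}\Big)L_k\ge\frac{(u-\tau+G_k)L_k}I .$$
Also $J\ge\tau$. If $u-\tau\ge(I-\tau)/2$, the lower bound follows from Lemma 2(iii). Otherwise $\Lambda=I-u\ge(I-\tau)/2$, and it follows from (4).

For the upper bound, let labels be deterministic and $p=\tau/I$. For $Z\in\mathcal Z_\tau$,
$$I(S;E)=p\,I(S;Y)\le p\big[I(S;Z)+H(Y\mid Z)\big]\le I(S;Z)+p(I-\tau).\qquad\square$$

**Proof of Theorem 1(c).** Let $\xi$ be the function of $X$ with mean $0$, variance $1$ and values $\xi_-<0<\xi_+$. Then $\xi_-\xi_+=-1$. For any variable $T$, put $a_T=\mathbb E[\xi\mid T]$, so that $P(x\mid T)=P(x)(1+\xi(x)a_T)$. If $T-X-Z$ is a Markov chain, the law of $(T,Z)$ has density $1+a_Ta_Z$ with respect to the product of its marginals. Hence
$$I(T;Z)=\mathbb E\,F_Z(a_T),\qquad F_Z(s):=\mathbb E\,\psi(sa_Z).\tag{5}$$
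The function $F_Z$ is continuous on $[\xi_-,\xi_+]$ and is $O(s^2)$ at $0$.

For $t\in[\xi_-,\xi_+]$ and small $\eta>0$, splitting gives a binary $T_{t,\eta}$ with $a_T=t$ with probability $\eta$, and $a_T=-\eta t/(1-\eta)$ otherwise. For any $f$ with $f(s)=O(s^2)$ at $0$,
$$\eta^{-1}\mathbb E f(a_{T_{t,\eta}})\to f(t)\quad\text{as }\eta\to0.\tag{6}$$

Suppose the claim fails. Using $T_{t,\eta}$ as the attribute, (5) and (6) give $F_{Z^\star}\le F_Z$ for every $Z\in\mathcal Z_\tau$. If $Z$ has utility exactly $\tau$, then also $\mathbb EF_Z(a_Y)=\tau\le\mathbb EF_{Z^\star}(a_Y)$. So $F_Z=F_{Z^\star}$ on the support of $a_Y$.

The variable $a_Y$ is centred and not almost surely zero, so its support contains points $s<0<s'$. Put $\kappa=F_{Z^\star}(s')/F_{Z^\star}(s)>0$ and
$$\Gamma(Z)=F_Z(s')-\kappa F_Z(s).$$
Then $\Gamma$ is affine under time-sharing. It vanishes on constant releases and on all releases of utility exactly $\tau$. Time-sharing $X$ with a constant shows that $\Gamma(X)=0$. Any release of utility below $\tau$ can be time-shared with $X$, with positive weight, to reach utility $\tau$. Thus $\Gamma$ vanishes on those releases too.

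For small $\eta$ they include $T_{t,\eta}$. By (6), $\psi(s't)=\kappa\,\psi(st)$ for all $t\in[\xi_-,\xi_+]$. Comparing third derivatives at $t=0$ gives $s'^3=\kappa s^3$, which contradicts $s<0<s'$. □

**Remark 1 (Two inputs).** For $n=2$, the density above shows that the $\chi^2$-information between $S$ and $Z$ is $\mathbb Ea_S^2\cdot\mathbb Ea_Z^2$. By compactness, some release minimises $\mathbb Ea_Z^2$ over $\mathcal Z_\tau$. It is $\chi^2$-optimal for all attributes, so it is never beaten. Likewise, a minimiser of $I(X;Z)$ minimises mutual information for all deterministic attributes. Part (c) therefore needs randomisation, and it does not extend to all strictly convex $\Phi$.

**Remark 2 (Guessing).** For the bit $S$ of part (a), define $S'$ by $P(S'=1\mid X)=(1+S-\mathbb ES)/2$. Its posterior is an affine function of that of $S$ and has mean $\frac12$. So its guessing advantage under $Z^\star$ is positive, and $Z$ multiplies it by $\theta$. Guessing and deterministic attributes cannot always be combined. If one input has mass above $\frac12$, a sufficiently noisy release of positive utility keeps its posterior above $\frac12$. That release gives no guessing advantage on any deterministic attribute.

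**Proof of Theorem 2.** (a) There is a finite-valued function $M$ of $X$ with $I(M;Y)>\tau$ that does not determine $X$. For finite $n$, take the cheapest merge. For $n=\infty$, take a fine quantisation. Some cell of $M$ splits into two parts of positive mass, so there is a bounded nonzero $v_0(X)$ with $\mathbb E[v_0\mid M]=0$.

Since $Z^\star$ is not independent of $X$, there is a bounded centred $v_1(X)$ with $\mathbb E[v_1\mid Z^\star]\not\equiv0$. Put $v=v_0+\eta v_1$. Then $\mathbb E[v\mid Z^\star]\not\equiv0$ for all but at most one $\eta$. If $M$ has $r$ values, define
$$P(Z=z\mid x)=\frac\rho r+(1-\rho)\Big(\mathbf 1[M(x)=z]-v(x)\frac{\mathbb E[v\,\mathbf 1[M=z]]}{\mathbb Ev^2}\Big).$$
These numbers sum to one because $\mathbb Ev=0$, and they satisfy $\mathbb E[v\,P(Z=z\mid X)]=0$. The last term is $O(\eta)$, uniformly in $x$. Choose $\rho>0$ small and then $\eta$ small. The formula then defines a channel, and $I(Z;Y)>\tau$ by lower semicontinuity.

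The attribute with $P(S=1\mid x)=\frac12+v(x)/(2\|v\|_\infty)$ is uniform, independent of $Z$, and dependent on $Z^\star$. In particular, $Z^\star$ is not a garbling of $Z$.

(b) Here $\Delta>0$, so $n$ is finite. Let $Z\in\mathcal Z_\tau$, and let $t_x$ be the density of $P_{Z|x}$ with respect to $P_Z$. Then
$$I-\tau\ge I(X;Y\mid Z)=\int\sum_xw_xt_x(z)\,D(p_x\|P_{Y|z})\,P_Z(dz).$$
Fix $x$ and put $t_{-x}=\sum_{x'\ne x}t_{x'}$. For each $z$, choose $s_{x'}\in[0,t_{x'}]$ with $\sum_{x'\ne x}s_{x'}=\min\{t_x,t_{-x}\}$. The integrand is at least
$$\sum_{x'\ne x}s_{x'}\big[w_xD(p_x\|P_{Y|z})+w_{x'}D(p_{x'}\|P_{Y|z})\big]\ge\Delta\min\{t_x,t_{-x}\}.$$
Since $\int t_x\,dP_Z=1$, it follows that $\int(t_x-t_{-x})^+dP_Z\ge\beta$ for every $x$. Given $a\in\mathbb R^n$, apply this to an $x$ maximising $|a_x|$:
$$\Big\|\sum_xa_xt_x\Big\|_{L^1(P_Z)}\ge\beta\|a\|_\infty .$$

Fix $x_0$. The functional $\sum_xa_xt_x\mapsto\beta a_{x_0}$ is thus well defined and has norm at most one. By Hahn–Banach, there is an $h$ with $|h|\le1$ and $\mathbb E[h(Z)\mid X=x]=\beta\,\mathbf 1[x=x_0]$. Output $1$ with probability $(1+h(Z))/2$. The resulting bit $T$ has $P(T=1\mid x)=(1+\beta\mathbf 1[x=x_0])/2$, whichever $Z$ was used. So $T$ is a garbling of every $Z\in\mathcal Z_\tau$.

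Finally, $\mathrm{TV}(P_{TY},P_T\otimes P_Y)=\beta w_{x_0}\mathrm{TV}(p_{x_0},P_Y)$, and Pinsker's inequality gives the stated bound. It is positive for some $x_0$ because $I>0$. □

For Theorem 3, let $R=(R_k)$ be a channel from the classes to a finite alphabet. Define
$$c_R(q)=\min_Q\sum_kq_k\mathrm{TV}(Q,R_k),\qquad \rho_\tau(R)=\sup_{\mu\in\mathcal M_\tau}\mathbb E_\mu c_R .$$
Every release satisfies $Y-\pi-Z$, so its utility is $\mathbb E\varphi(P_{\pi|Z})$.

**Lemma 3 (Worst-case deficiency).** *Let $P_X$ be atomless. Let $Z^\star$ be finite-valued, and put $R_k=P(Z^\star\mid\pi=k)$. Then*
$$\sup_{Z\in\mathcal Z_\tau}\delta(Z\to Z^\star)\ge\rho_\tau(R),$$
*with equality if $P_{Z^\star|x}=R_{\pi(x)}$.*

*Proof.* By Carathéodory's theorem it suffices to consider finitely supported $\mu=\sum_j\mu_j\delta_{q^j}\in\mathcal M_\tau$. We use the theorem of Dvoretzky et al. (1951): given finitely many finite atomless measures and a probability vector $(\alpha_j)$, some partition has the fraction $\alpha_j$ of every measure in its $j$th cell.

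Apply it on class $k$ to the measures $P(Z^\star=z\mid x)P_X(dx)$, indexed by $z$, with $\alpha_j=\mu_jq^j_k/w_k$. Let $Z$ be the cell index $j$. It is deterministic and has posterior law $\mu$, so $Z\in\mathcal Z_\tau$. On $\{Z=j,\pi=k\}$ the average of $P_{Z^\star|x}$ is $R_k$. By convexity, any kernel $K$ has error at least
$$\sum_{j,k}\mu_jq^j_k\,\mathrm{TV}(K_j,R_k)\ge\mathbb E_\mu c_R .$$

Now let $P_{Z^\star|x}=R_{\pi(x)}$ and $Z\in\mathcal Z_\tau$. By convexity, the error of a kernel $K$ is at most $\mathbb E\,\mathrm{TV}(K_Z,R_\pi)$. Choose each $K_z$ optimally from a finite net, which is a measurable choice, and refine the net. This gives $\delta(Z\to Z^\star)\le\mathbb Ec_R(P_{\pi|Z})\le\rho_\tau(R)$. □

**Lemma 4 (Layers).** *Put $B_z(t)=\{k:R_k(z)>t\}$ and, for nonempty $B$,*
$$\nu_B=\sum_z\mathrm{Leb}\{t\ge0:B_z(t)=B\}.$$
*Then $\nu$ defines a list release $R^\nu$, the channel $R$ is a garbling of $R^\nu$, and $c_R=c_{R^\nu}=c_\nu$.*

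*Proof.* We have $\sum_{B\ni k}\nu_B=\sum_zR_k(z)=1$. Mapping $B$ to $z$ with probability $\mathrm{Leb}\{t\ge0:B_z(t)=B\}/\nu_B$ turns $R^\nu$ into $R$.

Write $\mathrm{TV}(Q,R_k)=\sum_z(R_k(z)-Q(z))^+$. This is nonincreasing in $Q$, so we may minimise over $Q\ge0$ with $\sum_zQ(z)\le1$. Linear programming duality gives
$$c_R(q)=\max_{\lambda\ge0}\Big\{\sum_z\min_{s\ge0}\Big[\lambda s+\int_s^\infty q(B_z(t))\,dt\Big]-\lambda\Big\}.$$
Since $q(B_z(t))$ is nonincreasing in $t$, the inner minimum equals $\int_0^\infty\min\{q(B_z(t)),\lambda\}\,dt$. Summing over $z$ gives (1), as values $\lambda>1$ do not help. The layer weights of $R^\nu$ are again $\nu$, so $c_{R^\nu}=c_\nu$ as well. □

**Proof of Theorem 3.** (a) The objective in (2) is the utility of $R^\nu$. By (1), the feasible set is convex and compact. It contains the list release that always outputs all classes. By Lemmas 3 and 4, every feasible $R^\nu$ is $\varepsilon$-safe.

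Conversely, let $Z^\star$ be $\varepsilon$-safe. Its finite quantisations are $\varepsilon$-safe and approach its utility, so we may assume it is finite-valued. Its class average $R$ has the same utility, and $\rho_\tau(R)\le\varepsilon$ by Lemma 3. By Lemma 4, the layer weights of $R$ are feasible and give at least that utility.

(b) Let $d(R)=\max_{i,j}\mathrm{TV}(R_i,R_j)$. The triangle inequality, and the choice $Q=R_k$ for a most likely $k$, give
$$\min\{q_i,q_j\}\,\mathrm{TV}(R_i,R_j)\le c_R(q)\le(1-\max_kq_k)\,d(R).\tag{7}$$
Cohen et al. (1993) prove that $D(RP\|RQ)\le d(R)D(P\|Q)$ for all $P,Q$. Taking $P=P_{\pi|Y}$ and $Q=w$ shows that the utility of $R$ is at most $d(R)I$.

The release $E_p$ has $d=p$ and utility $pI$. By (7), $\rho_\tau(E_p)\le p\,e(\tau)$, which proves the lower bound. If $m=2$, the two sides of (7) agree. Then $\rho_\tau(R)=e(\tau)d(R)$, and equality follows.

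Now let labels be deterministic and put $t=(I-\tau)/\log2$. The inequality $1-\max_kq_k\le H(q)/(2\log2)$ (Hellman & Raviv, 1970) gives $e(\tau)\le t/2$. Suppose $\mu$ has mean $w$, mass $t$ on midpoints of edges of the simplex, and the rest on vertices. Then it has utility $\tau$ and Bayes error $t/2$. We use such a law in each case, which also shows $e(\tau)=t/2$.

If $t\le2w_{\min}$, put the mass $t$ on the midpoint of a pair attaining $d(R)$. By (7), $\rho_\tau(R)\ge t\,d(R)/2$. So an $\varepsilon$-safe list release has utility at most $2\varepsilon I/t$.

If labels are equiprobable and $t\le1$, spread the mass evenly over all pairs. Then $\rho_\tau(R^\nu)\ge t\bar d/2$, where
$$\bar d=\sum_B\nu_B\frac{|B|(m-|B|)}{m(m-1)}$$
is the mean total variation distance between two distinct rows. By convexity, $\log(m/s)\le\frac{m-s}{m-1}\log m$ for $s\in[1,m]$. So the utility of an $\varepsilon$-safe list release is
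$$\sum_B\nu_B\frac{|B|}m\log\frac m{|B|}\le\bar d\,I\le\frac{2\varepsilon I}t .$$

(c) The posterior law of $E$ has mass $1-\tau/I$ at $w$. By (7), $\rho_\tau(R)\ge(1-\tau/I)\,w_{\min}\,d(R)$, which gives the upper bound.

For the lower bound, fix a posterior $q$ and put $\bar p=\sum_kq_kp_k$. At most one class has $\mathrm{TV}(p_k,\bar p)<\gamma/2$. By Pinsker's inequality,
$$\sum_kq_kD(p_k\|\bar p)\ge\frac{\gamma^2}2\big(1-\max_kq_k\big).$$
For a release in $\mathcal Z_\tau$, the left side has mean at most $I-\tau$. Hence $e(\tau)\le2(I-\tau)/\gamma^2$, and (b) applies. □

**Remark 3 (Erasure is not always optimal).** Take three equiprobable classes with Bernoulli decision laws of parameters $0$, $\eta$ and $1$, where $0<\eta\le\frac12$. Let $\tau$ be the utility of the list release that merges the first two classes. Every law of $Y$ is at distance at least $\frac14$ from $p_3$, or from both $p_1$ and $p_2$. The Pinsker argument above therefore shows that this release is $8(I-\tau)$-safe. In contrast, (7) gives $\rho_\tau(E_p)\ge p/3$. Let $\eta\to0$ with $\varepsilon=8(I-\tau)$. The merge keeps a fraction of $I$ tending to one, while every $\varepsilon$-safe erasure keeps a fraction tending to zero.
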